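# Optimized Transfer Entropy versus Capacity: Sharp Bounds for Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer entropy (TE) of order $l$, maximized over the input process, has been proposed as a proxy for the capacity $C$ of a channel with memory. This work asks what the maximization computes when it is carried out exactly, and answers the question for additive stationary Gaussian noise. Without feedback, the optimized TE is at most $\log T_{l+1}(e^{C/(l+1)})$, where $T_n$ is the Chebyshev polynomial, and this bound is sharp for every $l$ and $C$. In particular, the worst overestimate is $l$ bits, or a factor of $l+1$. Below an explicit power threshold, every maximizing input is a sum of sinusoids and has information rate zero. On a fixed smooth channel whose water-filling input leaves a band unused, the excess over capacity generically decays as $l^{-3}$, with a universal constant. With feedback, the optimized TE decreases to the feedback capacity, exponentially fast for analytic noise spectra. The formulas also account for two plateaus in published neural capacity estimates.

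**Index Terms.** Channel capacity, Chebyshev polynomials, feedback, linear prediction, transfer entropy.

## I. Introduction

Transfer entropy [1] measures how much a window of one process helps to predict another process. It is a finite-window counterpart of the directed information (DI) rate, whose maximum gives the capacity of many channels with memory [2]. The estimator TREET of Luxembourg, Tsur and Permuter [3] builds on this connection. It trains an input generator to maximize the estimated TE of order $l$, and reports the result as a capacity estimate.

For a fixed pair of processes satisfying two Markov conditions, TE equals the DI rate [3, Lemma 1]. An optimizer, however, is free to violate those conditions. It is rewarded for any output that is hard to predict from $l$ samples, even one that is easy to predict from more. This raises a question about the objective itself: *how far can the optimized TE be from capacity, and how much information does the optimized input carry?*

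### A. Finite Windows and Capacity

For a fixed jointly Markov pair, truncated DI of sufficient order is an upper bound on the DI rate [4], [5]. Markov test distributions give dual upper bounds on the capacity of finite-state channels [6]. These results give the direction of the error. For its size, the only channel-independent bound we know of without feedback is the elementary one, $\mathsf{TE}(l)\le \mathsf I(X^l;Y^l)\le(l+1)C$.

Our starting formula is a finite-memory version of Hosoya's minimax prediction problem for contaminated spectra [7]. Diggavi and Cover [8] studied the worst noise with finitely many prescribed correlations, and also found distinct low-power and high-power regimes. Kim [9] characterized Gaussian feedback capacity, and [10], [11] contain recent progress on its optimizers. To our knowledge, the optimized finite-order TE of these channels has not been determined.

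### B. Contributions

We reduce the optimization to an extremal problem for polynomials and obtain the following.

- The exact range of the optimized TE among channels of a given capacity, up to its endpoints (Theorem 1).
- A power threshold below which the information rate tends to zero along every maximizing sequence of inputs (Theorem 2).
- The leading term of the error on a fixed channel as the window grows (Theorem 3).
- An exact formula with feedback, together with monotone and exponential convergence (Theorem 4).

### C. Organization

Section II fixes the model. Sections III and IV state the results without and with feedback. Section V applies them to channels used in [3], and Section VI concludes. Proofs are in the Appendix.

## II. Background

### A. Notation

Logarithms are natural, $\mathsf h$ is differential entropy, $X^l=(X_0,\dots,X_l)$, and $u_\pm=\max(\pm u,0)$. For a function on the circle $\mathbb T$ we write $\int f=\int_{-\pi}^{\pi}f\,\frac{d\theta}{2\pi}$, and identify $f\ge0$ with the measure $f\frac{d\theta}{2\pi}$. Polynomials are evaluated at $z=e^{i\theta}$ in integrals and norms. The spectral measure of a real stationary process is the even measure $\mu$ with $\mathbb E[X_0X_k]=\int e^{ik\theta}d\mu$.

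Let $\mathcal A_l$ be the set of real polynomials of degree at most $l$ with $A(0)=1$. The linear prediction error of order $l$ is
$$e_l(\mu)=\inf_{A\in\mathcal A_l}\int|A|^2d\mu .$$
By the Szegő–Kolmogorov theorem [12], $e_l(\mu)$ decreases to $e_\infty(\mu)=\exp\int\log f$, where $f$ is the density of the absolutely continuous part of $\mu$.

### B. The Gaussian Channel

The channel is $Y_t=X_t+Z_t$. The noise is zero-mean, stationary and Gaussian, with an even, continuous, strictly positive spectral density $S$. Put $r_0=\int S$ and $\sigma_l^2=e_l(S)$, and let $R_l$ be the covariance matrix of $Z^l$.

An *input* is a stationary process independent of the noise, with $\mathbb EX_0^2\le P$, where $P>0$. It need not be Gaussian. The capacity is
$$C=\max_{f\ge0,\ \int f\le P}\frac12\int\log\Big(1+\frac fS\Big)=\frac12\int\log\frac{\max(S,\nu)}S,\tag{1}$$
where the water level $\nu$ satisfies $\int(\nu-S)_+=P$.

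If the spectral measure of an input has absolutely continuous part $f$, the Gaussian entropy bound and the Szegő–Kolmogorov theorem bound its information rate:
$$\bar{\mathsf I}:=\limsup_{n\to\infty}\frac1n\mathsf I(X^n;Y^n)\le\frac12\int\log\Big(1+\frac fS\Big).\tag{2}$$

### C. Optimized Transfer Entropy

Following [3], for $l\ge1$ we define
$$\mathsf{TE}(l)=\mathsf I(X^l;Y_l\mid Y^{l-1}),\qquad \mathsf{TE}^\star(l)=\sup_{\text{inputs}}\mathsf{TE}(l).$$

## III. Optimization of Transfer Entropy without Feedback

### A. A Polynomial Representation

**Lemma 1 (Optimized TE).** *We have*
$$\mathsf{TE}^\star(l)=\frac12\log\frac{V_l}{\sigma_l^2},\qquad V_l=\min_{A\in\mathcal A_l}\Big\{P\|A\|_\infty^2+\int|A|^2S\Big\}.\tag{3}$$
*The supremum is attained by a Gaussian input. Its value is unchanged if only ergodic inputs are allowed.*

The proof is in Appendix A.

### B. The Sharp Comparison with Capacity

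Recall that $T_n(\cosh t)=\cosh nt$, and define
$$\Psi_l(c)=\log T_{l+1}\big(e^{c/(l+1)}\big).$$

**Theorem 1 (Chebyshev bound).** *For every noise spectrum, power and order,*
$$\mathsf{TE}^\star(l)\le\Psi_l(C).\tag{4}$$
*Conversely, for every $l\ge1$, $c>0$ and $0<\tau<\Psi_l(c)$, some channel has $C=c$ and $\mathsf{TE}^\star(l)=\tau$.*

For $l=1$ the bound reads $\mathsf{TE}^\star(1)\le\log(2e^C-1)$. In general, $T_n(x)\le\min\{x^{n^2},2^{n-1}x^n\}$ for $x\ge1$, so
$$\mathsf{TE}^\star(l)\le(l+1)C,\qquad \mathsf{TE}^\star(l)\le C+l\log2 .$$
The first constant is sharp as $C\to0$, and the second as $C\to\infty$. The pair resembles the factor-of-two and half-bit bounds on the gain from feedback [13]. Here (4) gives the entire curve between the two regimes.

At fixed capacity, $\Psi_l(C)=\sqrt{2lC}-\log2+o(1)$ as $l\to\infty$. A longer window therefore makes the worst case worse. The nearly extremal channels have a smooth noise floor and $l$ strong narrow spectral peaks. Inverting (4), the best capacity guarantee that follows from a TE value $\tau$ alone is
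$$C\ge(l+1)\log\cosh\frac{\operatorname{arccosh}e^\tau}{l+1}.$$

The proof, in Appendix C, builds an input from the noise predictor and applies the following inequality.

**Lemma 2 (Polynomial inequality).** *Let $q$ be a real polynomial of degree less than $n$, and let $m=\frac12\int\log(1+|q|^2)$. Then*
$$\sqrt{1+\|q\|_\infty^2}\le T_n(e^{m/n}).$$
*For every $m>0$, equality holds for some $q$ with $n-1$ distinct zeros on the unit circle.*

Lemma 2 combines convexity with three known tools of nonlinear Fourier analysis: the Schur recursion, Verblunsky's identity and the $\ell^1$ bound. We take these from Tao and Thiele [14, Lectures 1–2], and include a full proof in Appendix B.

### C. The Optimized Input

**Theorem 2 (Zero-rate maximizers).** *Let $P_l=\lambda_{\max}(R_l)-r_0$.*

1. *If $P\ge P_l$, then $\mathsf{TE}^\star(l)=\frac12\log\frac{P+r_0}{\sigma_l^2}$.*
2. *If $P<P_l$, the spectral measure of every maximizing input is supported on at most $l$ points. Every maximizer has $\bar{\mathsf I}=0$, and none is ergodic. Moreover, $\bar{\mathsf I}\to0$ along every sequence of inputs for which $\mathsf{TE}(l)\to\mathsf{TE}^\star(l)$.*

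The proof is in Appendix D. The thresholds $P_l$ increase to $\max S-r_0$ [12], which is the power at which water-filling covers the whole band. Hence, whenever $\nu<\max S$, the second case applies to every sufficiently long window.

### D. Convergence on a Fixed Channel

Although the maximizers may carry no information, the maximum value converges to capacity. To describe the error, let $\mathcal K$ be the set of continuous $f:\mathbb R\to[0,\infty)$ such that $f-u_+\in L^2(\mathbb R)$ and the distributional Fourier transform of $f$ is supported in $[-1,1]$. We use the kernel $e^{-iu\xi}$. Define
$$J(f)=\int_{\mathbb R}\Big[\tfrac12\big(f(u)-u_+\big)^2+u_-f(u)\Big]du,\qquad \kappa=\inf_{f\in\mathcal K}J(f).$$

**Theorem 3 (Cubic law).** *The constant satisfies $1/(6\pi)\le\kappa<\infty$. On every channel, $\mathsf{TE}^\star(l)\to C$. In addition:*

1. *If $\nu\ge\max S$, then $\mathsf{TE}^\star(l)=C-\frac12\log(\sigma_l^2/\sigma_\infty^2)\le C$.*
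2. *Suppose that $\nu<\max S$, that $S$ is infinitely differentiable, and that $S'(\theta_j)\ne0$ at every solution $\theta_j\in\mathbb T$ of $S=\nu$. Then*
$$\lim_{l\to\infty}l^3\big(\mathsf{TE}^\star(l)-C\big)=\frac{\kappa}{4\pi\nu^2}\sum_jS'(\theta_j)^2.\tag{5}$$

The proof, in Appendix E, represents the error as an approximation problem and then localizes it at the edges of the water-filling band.

**Remark 1 (Scale of the effect).** Theorem 2 concerns optimization at fixed $l$. Under the assumptions of (5), the water-filling input is already within $O(l^{-3})$ of the maximum. On such a channel with a long window, the loss of rate is forced only when the optimization is more accurate than this. On the nearly extremal channels of Theorem 1, the maximum value itself is far from $C$.

## IV. Optimization of Transfer Entropy with Feedback

Write $Z_t=\sum_{j\ge0}h_jN_{t-j}$, where the $N_t$ are independent standard Gaussian innovations. The function $H(z)=\sum_jh_jz^j$ is outer, with $|H|^2=S$ and $h_0=\sigma_\infty$.

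A *feedback input* is a process jointly stationary with the innovations, such that $\mathbb EX_0^2\le P$ and $N_t$ is independent of $(X_s,N_{s-1})_{s\le t}$. Let $\mathsf{TE}^\star_{\mathsf{FB}}(l)$ be the supremum of $\mathsf{TE}(l)$ over feedback inputs. Define
$$\mathcal M=\Big\{|H+G|^2+\mu:\ G=\sum_{j\ge1}g_jz^j,\ \ \|G\|_2^2+\mu(\mathbb T)\le P\Big\},$$
where the $g_j$ are real and $\mu$ is an even nonnegative measure.

We use Kim's formula for the feedback capacity [9]:
$$C_{\mathsf{FB}}=\sup\frac12\int\log\frac{f+|1+B|^2S}{S}.\tag{6}$$
The supremum is over spectral densities $f$ and real polynomials $B$ with $B(0)=0$ and $\int(f+|B|^2S)\le P$.

**Theorem 4 (Feedback).** *We have*
$$\mathsf{TE}^\star_{\mathsf{FB}}(l)=\frac12\log\frac{\max_{\gamma\in\mathcal M}e_l(\gamma)}{\sigma_\infty^2}.\tag{7}$$

1. *The sequence $\mathsf{TE}^\star_{\mathsf{FB}}(l)$ is nonincreasing and converges to $C_{\mathsf{FB}}$.*
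2. *If $S$ is real-analytic, then $\mathsf{TE}^\star_{\mathsf{FB}}(l)-C_{\mathsf{FB}}=O(\rho^l)$ for some $\rho<1$.*
3. *As $P\to0$, we have $C_{\mathsf{FB}}\to0$, whereas $\mathsf{TE}^\star_{\mathsf{FB}}(l)\to\frac12\log(\sigma_l^2/\sigma_\infty^2)$.*

The proof is in Appendix F. The denominator in (7) is the infinite-past prediction error, although the window is finite. The reason is that the encoder can place its prediction of the noise in the low-order digits of $X_t$, a signaling device known from decentralized control [15].

By part 3, no analogue of (4) that vanishes with $C_{\mathsf{FB}}$ can hold. On a fixed channel, however, feedback can shorten the required window. For an analytic spectrum as in (5), accuracy $\varepsilon$ requires $l=\Theta(\varepsilon^{-1/3})$ without feedback, while $l=O(\log(1/\varepsilon))$ suffices with it.

## V. Application to the TREET Experiments

### A. Moving-Average Noise with Delay 100

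The memory experiment in [3, Table II] uses $Z_t=N_t+\alpha N_{t-100}$ and quotes a capacity of $0.405$ nats. It does not state $\alpha$. We take $\alpha=1/2$ and $P=1$, which give $\nu=\max S=9/4$ and reproduce $C=\log(3/2)\approx0.405$.

Here $\sigma_l^2=5/4$ for $l<100$, and $\sigma_l^2=21/20$ for $100\le l<200$. Theorem 3 gives the exact targets.

| Order $l$ | Exact $\mathsf{TE}^\star(l)$ | Shortfall from $C$ | Estimates in [3] |
|---|---|---|---|
| 60, 70, 80, 90 | $\frac12\log\frac95\approx0.294$ | 27.5% | 0.19, 0.29, 0.28, 0.29 |
| 100, 110, 120, 130, 140 | $\frac12\log\frac{15}7\approx0.381$ | 6.0% | 0.37, 0.38, 0.36, 0.36, 0.35 |

The smallest errors reported in the two ranges are 28% and 7%. Under these parameters, almost all of each comes from the objective, and would remain with perfect training.

### B. Autoregressive Noise

Let $Z_t=\frac12Z_{t-1}+N_t$ and $P=1$. The noise covariance at lag $k$ is $\frac43 2^{-|k|}$. Testing $R_2$ on $(1,1,1)$ gives $P_2\ge10/9>1$. Thus every maximizer has rate zero for every $l\ge2$, including the order $l=30$ typically used in [3]. The assumptions of (5) also hold.

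For comparison, $\Psi_{30}(0.405)\approx4.3$. At that order, some channels of capacity $0.405$ have an optimized TE more than ten times their capacity.

## VI. Conclusions and Future Work

We determined the optimized TE of stationary Gaussian channels and its sharp relation to capacity without feedback. Its value converges to capacity on each channel, but not uniformly over channels, and its maximizers can have information rate zero. These results concern the exact objective. They do not assert that a particular trained network reaches its maximum. Open directions include a closed form for $\kappa$ and the analogue of (4) for vector channels.

## VII. Appendix

### A. Proof of Lemma 1

For $A=\sum_ja_jz^j\in\mathcal A_l$, write $(AY)_l=\sum_ja_jY_{l-j}$. An input with spectral measure $\mu$ satisfies
$$\begin{aligned}\mathsf{TE}(l)&=\mathsf h(Y_l\mid Y^{l-1})-\mathsf h(Z_l\mid Z^{l-1})\\&\le\mathsf h\big((AY)_l\big)-\tfrac12\log(2\pi e\sigma_l^2)\le\frac12\log\frac{\int|A|^2d(\mu+S)}{\sigma_l^2}.\end{aligned}\tag{8}$$
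For a zero-mean Gaussian input, equality holds at the best $A$. Hence
$$\sigma_l^2e^{2\mathsf{TE}^\star(l)}=\sup_\mu\inf_{A\in\mathcal A_l}\int|A|^2d(\mu+S).$$

Even measures of mass at most $P$ form a convex, weak-\* compact set. The integral is continuous and affine in $\mu$, and continuous and convex in $A$. Sion's minimax theorem [16] therefore exchanges the two operations. Since $|A|$ is even, $\max_\mu\int|A|^2d\mu=P\|A\|_\infty^2$. The resulting function of $A$ is coercive, which proves (3).

The quantity $e_l(\mu+S)$ is a ratio of positive Toeplitz determinants, so it is weak-\* continuous and attains its maximum. The Fejér means of a maximizing measure are densities of the same mass that converge to it. The corresponding Gaussian inputs are ergodic and approach the maximum. ∎

### B. Proof of Lemma 2

Call $(p,q)$ a *pair of order $n\ge1$* if

- $p$ and $q$ are real polynomials of degree less than $n$;
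- $|p|^2-|q|^2=1$ on the circle;
- $p$ has no zero in the closed unit disc, and $p(0)>0$.

The only pair of order $0$ is, by definition, $(1,0)$. The Fejér–Riesz factorization completes the given $q$ to a pair of order $n$, and Jensen's formula gives $\log p(0)=m$.

By the maximum principle, $|q/p|<1$ on the closed disc. Write $q(0)/p(0)=\tanh t$, and define polynomials $\tilde p,\tilde q$ by
$$\tilde p=p\cosh t-q\sinh t,\qquad z\tilde q=q\cosh t-p\sinh t.$$
Then $|\tilde p|^2-|\tilde q|^2=1$ on the circle. Also, $\tilde p$ has no zero in the closed disc, and $\tilde p(0)=p(0)/\cosh t$.

If $n=1$, the new pair is $(1,0)$. If $n\ge2$, then $\deg\tilde q\le n-2$. The identity $|\tilde p|^2=1+|\tilde q|^2$ and $\tilde p(0)\ne0$ then force $\deg\tilde p\le n-2$. So the new pair has order $n-1$. The inverse step is
$$\begin{pmatrix}p\\q\end{pmatrix}=\begin{pmatrix}\cosh t&z\sinh t\\\sinh t&z\cosh t\end{pmatrix}\begin{pmatrix}\tilde p\\\tilde q\end{pmatrix},\tag{9}$$
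which gives $|p|+|q|\le e^{|t|}(|\tilde p|+|\tilde q|)$ on the circle.

Iterating produces $t_1,\dots,t_n$ with
$$m=\sum_j\log\cosh t_j,\qquad |p|+\sqrt{|p|^2-1}\le e^{n\bar t},\qquad \bar t=\frac1n\sum_j|t_j|.$$
Thus $|p|\le\cosh n\bar t=T_n(\cosh\bar t)$. Convexity of $\log\cosh$ gives $\cosh\bar t\le e^{m/n}$, and the inequality follows.

For equality, start from $(1,0)$ and apply (9) $n$ times with the same $t>0$, where $\cosh t=e^{m/n}$. Each step preserves $|p|^2-|q|^2$ on the circle and does not decrease it inside. The result is therefore a pair, and $\log p(0)=m$.

The matrix in (9) has determinant $z$ and trace $(1+z)\cosh t$. By the Cayley–Hamilton theorem,
$$q(e^{i\theta})=e^{i(n-1)\theta/2}\,\sinh t\;U_{n-1}\big(\cosh t\,\cos(\theta/2)\big),$$
where $U_{n-1}$ is the Chebyshev polynomial of the second kind. This function has $n-1$ distinct zeros in $(0,2\pi)$. Finally, $q(1)=\sinh nt$, which gives equality. ∎

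### C. Proof of Theorem 1

**1) Upper bound.** Let $A\in\mathcal A_l$ be the noise predictor, so that $\int|A|^2S=\sigma_l^2$, and put $q=\sqrt P\,A/\sigma_l$. Using this $A$ in (3) gives
$$\mathsf{TE}^\star(l)\le\tfrac12\log\big(1+\|q\|_\infty^2\big).$$
The input spectrum $f=|q|^2S$ has power exactly $P$. By (1),
$$C\ge\frac12\int\log(1+|q|^2).$$
Lemma 2 with $n=l+1$ now proves (4).

**2) Adding narrow peaks.** Let $\mathcal I$ be the set of values of $\mathsf{TE}^\star(l)$ over channels of capacity $c$. For each $S$, exactly one power gives capacity $c$, and that power varies continuously along line segments of spectra. By (3), $\mathsf{TE}^\star(l)$ is a continuous function of $P$ and the positive definite matrix $R_l$. Hence $\mathcal I$ is an interval. It remains to show that its closure contains $0$ and $\Psi_l(c)$.

Fix a channel $(S_0,P)$ of capacity $c$, an even probability measure $\omega$ of finite support, and $M>0$. Let $\phi_\delta$ be the convolution of $\omega$ with a triangular probability kernel supported on $[-\delta,\delta]$.

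The spectrum $S_0+M\phi_\delta$ dominates $S_0$ and equals it outside a set of measure $O(\delta)$. Using the water-filling input of $S_0$ in (1), we see that at every power its capacity tends to that of $S_0$ as $\delta\to0$. Capacity is strictly increasing in power, so the power that gives capacity $c$ tends to $P$. Consequently the closure of $\mathcal I$ contains
$$\tau(M)=\frac12\log\frac{\min_{A\in\mathcal A_l}\big\{P\|A\|_\infty^2+\int|A|^2d(S_0+M\omega)\big\}}{\min_{A\in\mathcal A_l}\int|A|^2d(S_0+M\omega)}.\tag{10}$$

**3) The two endpoints.** First take $S_0=1$, with $\omega$ uniform on the $(l+1)$st roots of unity. The Toeplitz matrix of $S_0+M\omega$ is $(1+M)I$. Thus $\tau(M)=\frac12\log(1+\frac P{1+M})\to0$.

Next let $q$ be the extremal polynomial of Lemma 2 with $n=l+1$ and $m=c$. Take
$$S_0=\frac1{1+|q|^2},\qquad P=\int(1-S_0)=\int|q|^2S_0.$$
The water level is $1$ and the capacity is $c$. Let $\omega$ be uniform on the $l$ zeros of $q$. The only element of $\mathcal A_l$ that vanishes on them is $A_0=q/q(0)$.

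Comparison with $A_0$ shows that the minimizers of both problems in (10) stay bounded and satisfy $\int|A|^2d\omega=O(1/M)$. They therefore converge to $A_0$ as $M\to\infty$, and both minima converge to their values at $A_0$. Hence
$$\tau(M)\to\frac12\log\Big(1+\frac{P\|q\|_\infty^2}{\int|q|^2S_0}\Big)=\frac12\log\big(1+\|q\|_\infty^2\big)=\Psi_l(c).\qquad∎$$

### D. Proof of Theorem 2

If $P\ge P_l$, the Toeplitz matrix $(P+r_0)I-R_l$ is positive semidefinite with diagonal $P$. By the Carathéodory–Toeplitz theorem, it is the covariance of $X^l$ for a stationary Gaussian input. That input makes $Y^l$ white, so $V_l\ge P+r_0$. Taking $A=1$ in (3) gives equality.

Now let $P<P_l$, and let $A$ attain (3). Suppose $A=1$. Then a Gaussian maximizer has output prediction error $P+r_0\ge\mathbb EY_0^2$. Its output thus has variance $P+r_0$ and zero covariance at lags $1,\dots,l$. This makes $(P+r_0)I-R_l$ an input covariance matrix, contradicting $P<P_l$.

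So $A$ has degree $d\ge1$, and the coefficient of $e^{id\theta}$ in $|A|^2$ is nonzero. It follows that
$$D=\|A\|_\infty^2-|A|^2$$
is a nonzero, nonnegative trigonometric polynomial of degree at most $l$. It has at most $l$ distinct zeros, and $\log D$ is integrable.

Consider an input with $\mathsf{TE}(l)\ge\mathsf{TE}^\star(l)-\varepsilon$. By (8),
$$V_le^{-2\varepsilon}\le\int|A|^2d(\mu+S)\le V_l-\int D\,d\mu,\tag{11}$$
so $\int D\,d\mu\le2\varepsilon V_l$. For $\varepsilon=0$, the measure $\mu$ is supported on the zeros of $D$, and (2) gives $\bar{\mathsf I}=0$.

For $\varepsilon>0$, let $f$ be the absolutely continuous part of $\mu$. Almost everywhere,
$$1+\frac fS\le\Big(1+\frac{\sqrt\varepsilon}D\Big)\Big(1+\frac{fD}{\sqrt\varepsilon\,S}\Big).$$
Therefore
$$\bar{\mathsf I}\le\frac12\int\log\Big(1+\frac{\sqrt\varepsilon}D\Big)+\frac{V_l\sqrt\varepsilon}{\min S},$$
which tends to zero by dominated convergence.

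Finally, a maximizer gives equality in (8) and (11). Thus $(AY)_l$ is zero-mean Gaussian. Dividing its characteristic function by that of $(AZ)_l$ shows that $(AX)_l$ is Gaussian, with variance $P\|A\|_\infty^2>0$.

On the other hand, the finite spectral support gives $X_t=\sum_j\xi_je^{it\vartheta_j}$. Each $|\xi_j|$ is a shift-invariant function of the input. For an ergodic input these moduli would be constants, and $(AX)_l$ would be bounded. This is a contradiction. ∎

### E. Proof of Theorem 3

Part 1 follows from Theorem 2, because $\nu\ge\max S$ implies $P\ge P_l$ and $C=\frac12\log\frac{P+r_0}{\sigma_\infty^2}$. For the remaining claims, scale $S$ and $P$ so that $\nu=1$. Put
$$Q=\max(S,1),\qquad W=Q-S,\qquad g=1-1/Q,\qquad \psi(x)=x-1-\log x.$$

**1) Representation.** For a nonzero, nonnegative trigonometric polynomial $w$ of degree at most $l$, define
$$\begin{aligned}F(w)&=\int\psi(wQ)+\int(\|w\|_\infty-w)W\\&=P\|w\|_\infty+\int wS-1-\int\log w-\int\log Q.\end{aligned}\tag{12}$$
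Let $F_l$ be its infimum. Since $F$ is convex and invariant under reflection, it suffices to consider even $w$.

If $w=a|A|^2$ with $a>0$ and $A\in\mathcal A_l$, then $\int\log w\ge\log a$. By Fejér–Riesz, every even $w$ has such a representation with equality. Minimizing over $a$ and $A$ shows that $F_l$ is attained and equals $\log V_l-\int\log Q$. Hence
$$2\big(\mathsf{TE}^\star(l)-C\big)=F_l-\log(\sigma_l^2/\sigma_\infty^2).\tag{13}$$

The Fejér means of $1/Q$ converge uniformly to it, and $1/Q$ takes its maximum value $1$ on the support of $W$. So $F_l\to0$, and $\mathsf{TE}^\star(l)\to C$.

The same factorization gives $\log(\sigma_l^2/\sigma_\infty^2)=\min_w\int\psi(wS)$. For smooth $S$, the Fourier partial sums of $1/S$ show that this term decays faster than every power of $l$. With $s_j=|S'(\theta_j)|$, it remains to prove
$$l^3F_l\to\frac\kappa{2\pi}\sum_js_j^2.\tag{14}$$

**2) The constant.** Let $\zeta$ have density proportional to $(\sin(u/6)/u)^6$, and put $f(u)=\mathbb E(u-\zeta)_+$. Its second derivative is that density, so the spectrum of $f$ lies in $[-1,1]$. Also $f-u_+=O(|u|^{-4})$. Hence $\kappa<\infty$.

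For any $f\in\mathcal K$, the Fourier transform of $f-u_+$ has modulus $\xi^{-2}$ on $|\xi|>1$. Plancherel's theorem gives $J(f)\ge\frac1{4\pi}\int_{|\xi|>1}\xi^{-4}d\xi=\frac1{6\pi}$.

Fix a Schwartz function $K$ whose Fourier transform equals $1$ near $[-1,1]$. Every tempered $f$ with spectrum in $[-1,1]$ satisfies $f=f*K$. In particular, each $f\in\mathcal K$ is smooth, and
$$f-u_+=(f-u_+)*K+(u_+*K-u_+)$$
is bounded.

**3) Approximation.** Take $f\in\mathcal K$ with $J(f)<\infty$. Replacing $f(u)$ by $f(\beta u)/\beta$ multiplies $J$ by $\beta^{-3}$. At arbitrarily small cost, we may thus assume that its spectrum lies in $[-\beta,\beta]$ with $\beta<1$.

Near $\theta_j$ use the coordinate $x_j=\pm(\theta-\theta_j)$ that is positive where $S>1$. Choose smooth cutoffs $0\le\chi_j\le1$ with small disjoint supports, with $\chi_j=1$ near $\theta_j$. Define
$$b_j=\chi_j\,\frac{1-1/S}{x_j},\qquad g_0=\Big(1-\sum_j\chi_j\Big)g.$$
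These functions are smooth and nonnegative. They satisfy $b_j(\theta_j)=s_j$, $g_0W=0$ and $g=g_0+\sum_jb_j\cdot(x_j)_+$. Put
$$\tilde v=g_0+\frac1l\sum_jb_j\,f(lx_j)\ge0.$$
By step 2, $\|\tilde v-g\|_\infty=O(1/l)$.

To truncate $\tilde v$, write $f(u)=f(0)+uf'(0)+u^2f_1(u)$, where $f_1\in L^2$. The Fourier transform of $f_1$ has zero second derivative outside $[-\beta,\beta]$. Being square integrable, it vanishes there. Thus $f_1(u)=\int_{-\beta}^\beta\varphi(\xi)e^{iu\xi}d\xi$ with $\varphi$ integrable.

For $|k|>l$ and $|\xi|\le\beta$, we have $|k\pm l\xi|\ge(1-\beta)|k|$. Integration by parts then bounds the $k$th Fourier coefficient of $\tilde v$ by $O(l|k|^{-r})$ for every fixed $r$. Truncating at degree $l$ and adding a small constant gives a trigonometric polynomial $v\ge0$ with $\|v-\tilde v\|_\infty=O(l^{-4})$.

For large $l$, the polynomial $w=1-v$ satisfies $0<w\le1$ and $wQ=1-Q(v-g)$. Therefore
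$$F_l\le\big(\tfrac12+o(1)\big)\int Q^2(\tilde v-g)^2+\int\tilde vW+O(l^{-4}).$$
Substitute $u=lx_j$ on the support of $b_j$. There, $lW$ is bounded by a constant times $u_-$, and tends to $s_ju_-$ at fixed $u$. Dominated convergence gives
$$\limsup_{l\to\infty}l^3F_l\le\frac{J(f)}{2\pi}\sum_js_j^2.$$
Taking the infimum over $f$ proves the upper bound in (14).

**4) Converse.** Let $w$ attain $F_l$, and put $\lambda=\|w\|_\infty$ and $v=\lambda-w\ge0$. Both nonnegative terms in the first line of (12) are $O(l^{-3})$.

Since $\psi(x)\ge(\sqrt x-1)^2$, the Cauchy–Schwarz inequality gives $\|wQ-1\|_1=O(l^{-3/2})$. As $Q=1$ on the support of $W$,
$$\lambda P=\int vW+\int wQW=P+O(l^{-3/2}).$$
In particular, $wQ$ is uniformly bounded, so $\psi(wQ)$ dominates a constant times $(wQ-1)^2$. The identity
$$v-g=\lambda-1+(1-wQ)/Q\tag{15}$$
now gives $\|v-g\|_2=O(l^{-3/2})$.

The function $g$ is continuous and piecewise smooth, so $\hat g(k)=O(k^{-2})$. Hence
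$$\|v-g\|_\infty\le\sqrt{2l+1}\,\|v-g\|_2+\sum_{|k|>l}|\hat g(k)|=O(1/l).$$

With the signs of step 3, define
$$f_{l,j}(u)=\frac l{s_j}\,v(\theta_j\pm u/l),\qquad u\in\mathbb R.$$
These functions are nonnegative and have spectrum in $[-1,1]$. Since $g$ is Lipschitz and $g(\theta_j)=0$, they are $O(1+|u|)$ uniformly in $l$. So are their derivatives $f_{l,j}*K'$.

Take a subsequence realizing $\liminf l^3F_l$. By the Arzelà–Ascoli theorem, along a further subsequence each $f_{l,j}$ converges locally uniformly to some $f^{(j)}\ge0$. The growth bound gives convergence as tempered distributions, so $f^{(j)}$ has spectrum in $[-1,1]$. By (15), at $\theta=\theta_j\pm u/l$ we have, locally uniformly in $u$,
$$l^2\psi(wQ)\to\tfrac12s_j^2\big(f^{(j)}-u_+\big)^2,\qquad l^2vW\to s_j^2\,u_-f^{(j)}.$$

Restrict the integrals in the first line of (12) to the arcs $|\theta-\theta_j|\le R/l$, which are eventually disjoint. Letting $l\to\infty$ and then $R\to\infty$ yields
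$$\liminf_{l\to\infty}l^3F_l\ge\frac1{2\pi}\sum_js_j^2J\big(f^{(j)}\big).$$
The left side is finite, so each $f^{(j)}$ belongs to $\mathcal K$ and $J(f^{(j)})\ge\kappa$. This proves (14), and (13) gives (5). ∎

### F. Proof of Theorem 4

**1) Output spectra.** Project a feedback input onto the closed linear span of the innovations. This gives
$$X_t=\sum_{j\ge1}g_jN_{t-j}+\Xi_t,$$
with $\Xi$ uncorrelated with every innovation. The output spectral measure therefore lies in $\mathcal M$. Conversely, each element of $\mathcal M$ is realized by taking $\Xi$ zero-mean Gaussian and independent of the noise. We call this a Gaussian feedback input.

Put $\mu_X=|G|^2+\mu$. The constraints become $\mu_X\ge|G|^2$ and $\mu_X(\mathbb T)\le P$. For continuous $\phi\ge0$, the functional $\int\phi|G|^2$ is convex and weakly lower semicontinuous. The feasible pairs $(G,\mu_X)$ thus form a convex set that is compact in the product of the weak and weak-\* topologies.

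The output measure $S+2\operatorname{Re}(H\bar G)+\mu_X$ is a continuous affine function of the pair. Hence $\mathcal M$ is convex and weak-\* compact. Jensen's inequality for $H+G$ gives $e_\infty\ge\sigma_\infty^2$ on $\mathcal M$. All its Toeplitz determinants are therefore positive, and each $e_l$ with $l<\infty$ is continuous on $\mathcal M$.

We also have
$$C_{\mathsf{FB}}=\frac12\log\frac{\sup_{\mathcal M}e_\infty}{\sigma_\infty^2}.\tag{16}$$
Indeed, (6) corresponds to $G=BH$, and singular parts do not affect $e_\infty$. For the reverse inequality, mix any element of $\mathcal M$ with $S+P/2$, giving the latter a small weight. This loses arbitrarily little in $e_\infty$, leaves slack in the power, and bounds the density of $\mu$ away from zero. The logarithmic integral is then continuous in $G\in L^2$. Since $H$ is outer, $G$ can be approximated by functions $BH$ as in (6).

**2) The formula.** For every feedback input,
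$$\mathsf h(Y_l\mid X^l,Y^{l-1})\ge\mathsf h(h_0N_l),\qquad \mathsf h(Y_l\mid Y^{l-1})\le\tfrac12\log\big(2\pi e\,e_l(\gamma)\big),$$
where $\gamma$ is the output spectral measure. This proves "$\le$" in (7).

For the reverse inequality, take a Gaussian feedback input of power strictly less than $P$. By scaling and continuity, such inputs approach the maximum in (7). Let $\hat Z_t=Z_t-h_0N_t$, let $\Phi$ be the normal distribution function, and set
$$X'_t=\delta\lfloor X_t/\delta\rfloor+\delta\,\Phi(\hat Z_t),\qquad Y'_t=X'_t+Z_t.$$
Since $|X'_t-X_t|\le\delta$, this is a feedback input for small $\delta$. The fractional part of $X'_t/\delta$ determines $\hat Z_t$, so
$$\mathsf h(Y'_l\mid X'^l,Y'^{l-1})=\mathsf h(h_0N_l).$$
It remains to show that the output entropies converge as $\delta\to0$.

Condition on $\mathcal G=\sigma(\Xi,(N_s)_{s<0})$. Then $Y^l=b+LN^l$, where $b$ is $\mathcal G$-measurable and $L$ is a fixed lower triangular matrix with diagonal $h_0$. Likewise $Y'^l=b+L(N^l+\eta)$, where $\eta=L^{-1}(X'^l-X^l)$.

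Each $\eta_t$ is $O(\delta)$ and is determined by $\mathcal G$ and $N_0,\dots,N_{t-1}$. The map $N^l\mapsto N^l+\eta$ can therefore be inverted one coordinate at a time. Given $\mathcal G$ and the earlier coordinates, coordinate $t$ has law $\mathcal N(\eta_t,1)$. The chain rule and data processing give
$$\mathsf D_{\mathsf{KL}}(P_{Y'^l}\|P_{Y^l})\le\tfrac12\mathbb E\|\eta\|^2=O(\delta^2).$$

Let $p$ be the Gaussian density of $Y^l$. Since $\log p$ is quadratic and $Y'^l\to Y^l$ in mean square,
$$\mathsf h(Y'^l)=-\mathbb E\log p(Y'^l)-\mathsf D_{\mathsf{KL}}(P_{Y'^l}\|P_{Y^l})\to\mathsf h(Y^l).$$
The same holds with $l-1$ in place of $l$. Subtracting proves (7).

**3) Limits.** The continuous functions $e_l$ decrease to $e_\infty$ on the compact set $\mathcal M$. Let $a=\lim_l\max_{\mathcal M}e_l$. The sets $\{e_l\ge a\}$ are nonempty, compact and nested. Any point $\gamma^\star$ in their intersection maximizes $e_\infty$, with value $a$. Together with (16), this proves part 1.

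If $A\in\mathcal A_l$ is the noise predictor, Minkowski's inequality gives
$$\sigma_l^2\le\max_{\mathcal M}e_l\le\big(\sigma_l+\sqrt P\,\|A\|_\infty\big)^2.$$
This proves the limit of the optimized TE in part 3. Since $C_{\mathsf{FB}}\le\mathsf{TE}^\star_{\mathsf{FB}}(k)$ for all $k$ and $\sigma_k\to\sigma_\infty$, it also proves $C_{\mathsf{FB}}\to0$.

**4) Exponential convergence.** Realize $\gamma^\star$ by a Gaussian feedback input. We first derive the orthogonality of the input to past outputs, a property due to Ordentlich in the finite-block setting (see [9]).

For $k\ge1$ and $|\varepsilon|<1$, replacing $X_t$ by $X_t+\varepsilon Y_{t-k}$ multiplies the output spectrum by $|1+\varepsilon z^k|^2$. This preserves $e_\infty$. If $\mathbb E[X_0Y_{-k}]\ne0$, a suitable $\varepsilon$ reduces the power. Spending the saving on independent white noise would strictly increase $e_\infty$, which is impossible. Hence
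$$|\mathbb E[Y_0Y_{-k}]|=|\mathbb E[Z_0Y_{-k}]|\le\Big(\mathbb EY_0^2\sum_{j\ge k}h_j^2\Big)^{1/2}.$$
For analytic positive $S$, the $h_j$ decay exponentially. So $\gamma^\star$ has a real-analytic density $S_Y$.

Let $f\in\mathcal M$ be absolutely continuous. Convexity of $\mathcal M$ and optimality give
$$\int\frac1t\log\big(1+t(f/S_Y-1)\big)\le0,\qquad 0<t<1.$$
Monotone convergence as $t\downarrow0$ yields $\int f/S_Y\le1$. Taking $f=S$ shows that $1/S_Y$ is integrable, so the analytic function $S_Y$ has no zeros. Replacing $\mu$ by its Fejér means then extends the inequality to
$$\int\frac{d\gamma}{S_Y}\le1\qquad\text{for all }\gamma\in\mathcal M.$$

Let $w_l$ be the Fourier partial sum of degree $l$ of the analytic function $1/S_Y$. Then $\varepsilon_l:=\|w_lS_Y-1\|_\infty=O(\rho^l)$ for some $\rho<1$. For large $l$, Fejér–Riesz gives $w_l=|A|^2\exp\int\log w_l$ with $A\in\mathcal A_l$. For every $\gamma\in\mathcal M$,
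$$e_l(\gamma)\le\frac{\int w_l\,d\gamma}{\exp\int\log w_l}\le\frac{1+\varepsilon_l}{1-\varepsilon_l}\,e_\infty(\gamma^\star).$$
With (7) and (16), this proves part 2. ∎
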